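\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb{R}}
\def\KK{\mathcal{K}}
\def\CC{\mathcal{C}}
\def\phi{\varphi}
\def\eps{\varepsilon}
\def\Sin{s_{\text{in}}}
\def\dmax{d_{\max}}
\def\mumax{\mu_{\max}}
\def\rhomax{\rho_{\max}}
\def\phimax{\varphi_{\max}}
\def\psimax{\psi_{\max}}
\def\qmax{q_{\max}}
\def\qmin{q_{\min}}
\def\xx{\mathbf{x}}
\def\ww{\mathbf{w}}
\def\dd{\text{d}}
\def\ddt{\frac{\dd}{\dd t}}
\def\pp#1{\left(#1\right)}
\def\avg#1{\langle#1\rangle}

\title{\LARGE \bf
Entrainment and chaos in an algal-bacterial consortium\\
under open-loop optogenetic control
}
\author{Claude}
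\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We ask whether an algal-bacterial consortium forgets its inoculum when it is
driven in open loop by a time-varying dilution rate and by an optogenetic input
that splits bacterial resources between growth and vitamin synthesis. Under
persistent dilution, we prove that all trajectories starting with both species
converge to each other if the fraction allocated to growth varies by at most a
factor two, or if the maximal growth rate permitted by this fraction never
exceeds twice the dilution rate. Both factors are the best that hold for all
feed concentrations. Without these restrictions, and for all parameter values,
periodic bang-bang controls can make the period map approximate any prescribed
continuous interval map on an invariant set where the species coexist. This
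gives multistability, subharmonics and chaos. Light alone does the same at any
constant dilution rate in an explicit window, provided the feed exceeds a level
that depends on the map and on the accuracy.
\end{abstract}

\section{Introduction}\label{intro}

Optogenetics makes it possible to change, in the course of a bioprocess, how a
microorganism divides its resources. Asswad, Djema, Bernard, Gouz\'e and
Cinquemani~\cite{asswad2024} modelled a chemostat in which light diverts
bacterial resources from growth to the synthesis of a vitamin required by
microalgae. They proved that, away from bifurcation values, constant controls
lead all inocula containing both species to one equilibrium. They then found
numerically that the algal harvest is larger under a cyclic control with mostly
bang-bang light. The follow-up~\cite{asswad2025} treats further steady-state
criteria.

A cyclic control is computed for one initial state. Replaying it in open loop is
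reliable if the system \textit{entrains}, that is, if all trajectories approach
one solution with the period of the input. The usual comparison between
periodic and constant operation also presupposes this
property~\cite{massas2026}. Entrainment holds for contractive
systems~\cite{russo2010}, but it does not follow from stability under constant
inputs~\cite{nikolaev2018}.

For the two building blocks of the consortium, known results point toward
entrainment. A single species of constant yield entrains to periodic dilution
and feed~\cite{smith1995,wolkowicz1998}, even with a growth
delay~\cite{cartabia2023}, and so does the Droop model under periodic nutrient
supply~\cite{smith1997}. Complex behavior has been obtained from additional
ingredients. A substrate-dependent yield can create limit
cycles~\cite{arino2003}. Chaos was found numerically in forced chemostats with a
predator~\cite{kot1992} or with mortality~\cite{clodong2004}, and horseshoes were
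proved to exist in forced epidemic and predator-prey
models~\cite{barrientos2017,lopez2022}. The consortium has none of these
ingredients. Its particular feature is that the bacterial yield is itself a
control, so that the classical reduction of the chemostat to a scalar equation
is lost. To our knowledge, entrainment has not been studied in this situation.

In this paper, we determine how much modulation the consortium tolerates. Let
$1-\alpha(t)$ be the fraction of resources allocated to growth, $d(t)$ the
dilution rate and $\phimax$ the maximal bacterial growth rate. Under persistent
dilution, we show that the inoculum is forgotten, for periodic and aperiodic
controls alike, as soon as
\begin{equation*}
\sup(1-\alpha)\leq 2\inf(1-\alpha)
\quad\text{or}\quad
(1-\alpha)\phimax\leq 2d
\end{equation*}
(Theorem~\ref{thm:entrain}). Neither factor $2$ can be increased if the
conclusion is to hold for all feeds (Corollary~\ref{cor:sharp}).

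We also show that the loss of entrainment can take essentially any
one-dimensional form. For all parameter values, a bang-bang control admissible
in the sense of~\cite{asswad2024} makes the final bacterial concentration
approximate any continuous function of the initial one, within the range allowed
by the feed (Theorem~\ref{thm:bang}). Repeating such a control reproduces any
continuous interval map to any accuracy. A given map is also reproduced by light
alone, at a constant dilution rate in an explicit window, when the feed is rich
enough (Theorem~\ref{thm:light}). In both constructions, the inoculum determines
the time at which glucose runs out, and the light applied at that time
determines the biomass that is formed.

The positive result uses differential Lyapunov functions~\cite{forni2014} of
polyhedral type~\cite{molchanov1989}. The negative ones are in the spirit of the
control of ensembles of points~\cite{agrachev2020} and of universal
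dynamics~\cite{turaev2015}, although our proofs are direct.

Section~\ref{model} recalls the model and Section~\ref{pb} formalizes the two
problems. Entrainment is proved in Section~\ref{entrain}. Sections~\ref{bang}
and~\ref{light} contain the two constructions. Section~\ref{results} derives the
sharp thresholds and evaluates them on the case study of~\cite{asswad2024}, and
Section~\ref{conclusion} concludes.

\section{Consortium model and preliminary analysis}\label{model}

The state $\xx=(s,e,v,q,c)$ collects glucose, bacterial biomass, free vitamin,
algal vitamin quota and algal biomass. The model of~\cite{asswad2024} reads
\begin{align}
\dot s &= -\phi(s)e/\gamma + d(t)(\Sin-s)\label{eq:s}\\
\dot e &= (1-\alpha(t))\phi(s)e - d(t)e\label{eq:e}\\
\dot v &= \alpha(t)\beta\phi(s)e-\rho(v)c-d(t)v\\
\dot q &= \rho(v)-\mu(q)q\\
\dot c &= \mu(q)c-d(t)c
\end{align}
where $\phi(s)=\phimax s/(k_s+s)$, $\rho(v)=\rhomax v/(k_v+v)$ and
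$\mu(q)=\mumax(1-\qmin/q)$. All parameters, including the feed $\Sin$, are
positive. Admissible controls are measurable, with $0\leq\alpha\leq1$ and
$0\leq d\leq\dmax$. The state space
$\Omega=\{\xx\in\R_+^5: q\geq\qmin\}$ and its subset
$\Omega_+=\{\xx\in\Omega: e>0,\ c>0\}$ are forward invariant. We call
\eqref{eq:s}-\eqref{eq:e} the bacterial subsystem.

Throughout, we write $a=1-\alpha$ and
\begin{gather*}
z=\gamma(\Sin-s),\quad Q=qc,\quad V=v+Q,\\
m=\gamma s+e+V/\beta.
\end{gather*}
Omitting the argument of $\phi(s)$, we have
\begin{align}
\dot z&=\phi e-dz, & \dot m&=d(\gamma\Sin-m),\label{eq:zm}\\
\dot V&=\alpha\beta\phi e-dV, & \dot Q&=\rho(V-Q)c-dQ,\label{eq:VQ}
\end{align}
while the quota obeys the stable linear equation
\begin{equation}\label{eq:q}
\dot q=\rho(v)-\mumax(q-\qmin).
\end{equation}
Thus $m\leq\max(m(0),\gamma\Sin)$ and $q\leq\max(q(0),\qmax)$, with
$\qmax=\qmin+\rhomax/\mumax$. Solutions are therefore bounded and Lipschitz in
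time, uniformly over compact sets of initial states. As in~\cite{asswad2024}, we
set $\psimax=\mu(\qmax)$. A coexistence equilibrium requires $d<\psimax$.

Dilution is called \textit{persistent} if
\begin{equation}\tag{H0}\label{H0}
\inf_{t\geq0}\int_t^{t+T_0}d(\tau)\,\dd\tau>0
\quad\text{for some }T_0>0.
\end{equation}
This holds if $d$ is periodic with mean $\avg{d}>0$.

\begin{remark}\label{rem:filter}
Under \eqref{H0}, $\exp(-\int_\tau^t d)$ decays exponentially in $t-\tau$. Hence,
if $u,h\geq0$ and $\dot u\leq h-du/2$, then $u$ is bounded (resp.\ integrable)
whenever $h$ is, with a bound in terms of $u(0)$ and the norm of $h$. Moreover,
$\dot s\geq d\Sin-Cs$ for some constant $C$, so $s$ has a positive lower bound
on $[T_0,\infty)$, uniformly over compact sets of initial states.
\end{remark}

\begin{remark}\label{rem:pwm}
On a finite horizon, any $\alpha$ with values in $[\alpha_-,\alpha_+]$ is a
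weak-$*$ limit of piecewise constant controls with values in
$\{\alpha_-,\alpha_+\}$. Since the model is affine in $\alpha$, the corresponding
trajectories converge uniformly in time and over compact sets of initial
states~\cite[Thm.~1]{sontag1998}.
\end{remark}

\section{Open-loop control problems}\label{pb}

For a $T$-periodic control, let $\Pi:\xx(0)\mapsto\xx(T)$ be the period map.
We consider two opposite behaviors.

\subsection{Entrainment problem}

Given two solutions under the same control, $\Delta$ denotes the difference
between their values of any quantity. The consortium \textit{forgets its
inoculum} if $\Delta\xx(t)\to0$ for any two solutions in $\Omega_+$. It
\textit{entrains} to a $T$-periodic control if one $T$-periodic solution,
possibly with a species absent, attracts all solutions in $\Omega_+$. The problem
is to find bounds on the controls that guarantee these properties.

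\subsection{Realization problem}

Let $F:[0,1]\to[0,1]$ be continuous and $\eps>0$. A periodic control
\textit{realizes $F$ within $\eps$} if there are a compact set
$\KK\subset\Omega_+$ and a homeomorphism $(y,\ww):\KK\to[0,1]\times\CC$ such that
\begin{equation}\label{eq:realize}
\Pi(\KK)\subset\KK,\qquad |y\circ\Pi-F\circ y|<\eps\ \text{ on }\KK.
\end{equation}
Here $y$ is an increasing function of $e$ alone, and $\CC\subset\R^4$ is compact
and convex with nonempty interior. Realization \textit{in the bacterial
subsystem} is defined in the same way in the $(s,e)$ plane, with
$\CC=[0,\Sin]$. The problem is to decide which maps can be realized.

An approximation over one period has exact consequences over infinite time. The
following covering argument is standard (see~\cite{zgliczynski1999}).

\begin{proposition}\label{prop:dyn}
Let $I_1,\dots,I_n\subset[1/3,2/3]$ be $n\geq2$ disjoint closed intervals of
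positive length. Each property below holds, with $\KK_j=y^{-1}(I_j)$, for every
control that realizes a suitable $F$ within a suitable $\eps$.

(i) For a prescribed map $\pi$ of $\{1,\dots,n\}$ into itself,
$\Pi(\KK_j)\subset\KK_{\pi(j)}$ for all $j$.

(ii) For every sequence $(j_i)_{i\geq0}$ in $\{1,\dots,n\}$, there is $\xx$ with
$\Pi^i(\xx)\in\KK_{j_i}$ for all $i$. If the sequence is $N$-periodic, one can
take $\Pi^N(\xx)=\xx$.

The same is true in the bacterial subsystem.
\end{proposition}
\begin{proof}
For (i), let $F$ map $I_j$ to the midpoint of $I_{\pi(j)}$, and let $2\eps$ be
smaller than the length of every $I_j$.

For (ii), let $F$ equal $0$ at the left end and $1$ at the right end of each
$I_j$, and let $\eps=1/3$. Take an $N$-periodic sequence, with indices modulo
$N$. Define a continuous self-map of $\prod_i(I_{j_i}\times\CC)$ by replacing
each $\xx_i=(y_i,\ww_i)$ with
\begin{equation*}
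\Big(\mathrm{proj}_{I_{j_i}}\big(y_i+y_{i+1}-y(\Pi(\xx_i))\big),\
\ww(\Pi(\xx_{i-1}))\Big).
\end{equation*}
It has a fixed point by Brouwer's theorem. If $y_i$ were the left end of
$I_{j_i}$ at this point, then $y(\Pi(\xx_i))<1/3\leq y_{i+1}$ and the projection
would exceed $y_i$. The right end is excluded likewise. So $y_i$ is interior,
which forces $y(\Pi(\xx_i))=y_{i+1}$, and $\Pi(\xx_i)=\xx_{i+1}$ for all $i$.
Arbitrary sequences follow by compactness.
\end{proof}

The sets $\KK_j$ have nonempty interior. Thus (i) gives $n$ separate long-term
regimes when $\pi$ is the identity. When $\pi$ is an $n$-cycle, it gives an open
set of inocula whose trajectories cycle through $n$ disjoint regions. In (ii),
$\Pi$ has periodic points of every minimal period and topological entropy at
least $\ln n$, which is what we call chaos. Both (ii) and these instances of (i)
exclude entrainment.

\section{Analysis of the entrainment problem}\label{entrain}

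We consider two alternative hypotheses, each required for almost all $t$:
\begin{align}
&b/2\leq a(t)\leq b\quad\text{for some constant }b>0,\tag{H1}\label{H1}\\
&a(t)\phimax\leq 2d(t).\tag{H2}\label{H2}
\end{align}
Neither limits how fast the controls vary, and we do not assume that the species
survive.

\subsection{Bacterial dynamics}

\begin{lemma}\label{lem:bac}
Assume \eqref{H0}, and \eqref{H1} or \eqref{H2}. For any two solutions of the
bacterial subsystem with $e(0)>0$, the differences $\Delta s$ and $\Delta e$ are
integrable on $[0,\infty)$ and tend to $0$.
\end{lemma}
\begin{proof}
By \eqref{eq:e} and \eqref{eq:zm}, $z\exp(\int_0^td)$ is nondecreasing, with
derivative at least $\phi(\Sin)e(0)$ as long as $z\leq0$. After a time shift we
may thus assume that both solutions start with $z>0$. Join their initial states
by a segment, and let $(\delta z,\delta e)$ be the derivative of the solution
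along it. All constants below are uniform over the segment. It suffices to bound
$\delta z$ and $\delta e$ in $L^1(T_0,\infty)$. Integration over the segment then
shows that the differences are integrable, and they tend to $0$ because they are
Lipschitz.

\textit{Step 1: coordinates.} Let $k=\phi'(s)/\gamma$, which lies between
positive constants. For a positive weight $w(t)$ to be chosen, set
$\xi=\delta e/e$, $\chi=\delta z/w$ and
\begin{equation*}
P=\frac{akw}{2},\quad B=\frac{\phi e}{w},\quad
R=ke+d+\frac{\dot w}{w}-B-P.
\end{equation*}
The variational equations are $\dot\xi=-2P\chi$ and
$\dot\chi=B(\xi-\chi)-(P+R)\chi$. With $\zeta=\xi-2\chi$ they become
\begin{equation}\label{eq:var}
\dot\xi=P(\zeta-\xi),\qquad
\dot\zeta=-B(\xi+\zeta)-R(\zeta-\xi).
\end{equation}
In Steps 2 and 3 we find $w$ and $K\geq1$ such that, for almost all $t\geq T_0$,
\begin{equation}\label{eq:PBR}
\min(P,B,R)\geq ae/K,\qquad P+R\leq KB.
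\end{equation}
Recall that $\phi$ has a positive lower bound for $t\geq T_0$
(Remark~\ref{rem:filter}).

\textit{Step 2: the weight under \eqref{H1}.} Take $w=2e/b$. Then $P=ake/b$,
$B=b\phi/2$ and
\begin{equation*}
R=\pp{1-\frac ab}ke+\pp{\frac ab-\frac12}b\phi\geq\frac12\min(ke,b\phi).
\end{equation*}
As $e$ is bounded, \eqref{eq:PBR} follows.

\textit{Step 3: the weight under \eqref{H2}.} Let
\begin{equation*}
\nu=\sqrt{\frac{k_s}{k_s+\Sin}},\quad n=\frac{k_s}{k_s+s},\quad D=1+n-\nu,
\end{equation*}
so that $n\in[\nu^2,1]$ and $D\in[3/4,2]$. Take $w=z/D$. From
$\phi=\phimax(1-n)$ we get $\dot D=k\dot z/\phimax$, hence
\begin{equation*}
\frac{\dot w}{w}=\pp{\frac1z-\frac{k}{\phimax D}}(\phi e-dz).
\end{equation*}
Substitution gives
\begin{equation}\label{eq:R}
R=\frac{\phimax e}{z}H(n)+kw\pp{\frac{d}{\phimax}-\frac a2},
\end{equation}
where
\begin{align*}
h(n)&=\frac{kz}{\phimax D}=\frac{n(n-\nu^2)}{\nu^2(1+n-\nu)},\\
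H(n)&=(1-n)(\nu-n)+(2n-\nu)h(n)\\
&=(\nu-n)\big(1-n-h(n)\big)+nh(n).
\end{align*}
The function $h$ is increasing on $[\nu^2,1]$ and $h(\nu)=1-\nu$. The first term
in the last line is therefore nonnegative, and it vanishes only at $n=\nu$. The
second is nonnegative and vanishes only at $n=\nu^2$. So $H$ has a positive
minimum on $[\nu^2,1]$. The last term of \eqref{eq:R} is nonnegative by
\eqref{H2}.

Next,
\begin{equation*}
\ddt\frac ez=\phi\,\frac ez\pp{a-\frac ez},\quad
\ddt\frac{z}{\sqrt e}=\phi\sqrt e-\frac{d+a\phi}{2}\frac{z}{\sqrt e}.
\end{equation*}
The first equation bounds $e/z$, and the second bounds $z^2/e$ by
Remark~\ref{rem:filter}. Up to positive constants we obtain
$P\gtrsim az\gtrsim ae$, $\min(B,R)\gtrsim e/z\gtrsim e$ and
$P+R\lesssim z+e/z\lesssim e/z\lesssim B$. This is \eqref{eq:PBR}.

\textit{Step 4: a hexagonal norm.} Let $\theta=1/(2K)$ and
\begin{equation*}
N=\max\big(|\xi|,\ |\zeta|,\ |\xi+\zeta|/(2-\theta)\big).
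\end{equation*}
At almost every time, $\dot N$ is the derivative of a linear form attaining the
maximum. By homogeneity and symmetry of \eqref{eq:var}, it suffices to examine
three sides of the hexagon $N=1$.
\begin{itemize}
\item If $\xi=1$, then $\zeta\leq1-\theta$ and $\dot\xi\leq-\theta P$.
\item If $\zeta=1$, then $|\xi|\leq1$ and
$\dot\zeta=-B(1+\xi)-R(1-\xi)\leq-2\min(B,R)$.
\item If $\xi+\zeta=2-\theta$, then $|\zeta-\xi|\leq\theta$ and
$\dot\xi+\dot\zeta\leq\theta(P+R)-(2-\theta)B\leq-B$.
\end{itemize}
Thus $\dot N\leq-\theta\min(P,B,R)N\leq-(\theta/K)aeN$, so that
$\int_{T_0}^\infty aeN\leq KN(T_0)/\theta$. Finally, $|\delta e|\leq eN$ and
\begin{align*}
\ddt(eN)&\leq\phimax\,aeN-d\,eN,\\
\ddt|\delta z|&\leq\phimax|\delta e|-d\,|\delta z|.
\end{align*}
Two applications of Remark~\ref{rem:filter} give the required bounds.
\end{proof}

\subsection{Algal dynamics}

We use the cooperative structure of the Droop model in the variables $(Q,c)$, as
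in~\cite{smith1995,smith1997}. Integrability of the bacterial differences lets us
include trajectories that come arbitrarily close to algal washout.

\begin{lemma}\label{lem:alg}
If two solutions in $\Omega_+$ have $\Delta V$ integrable on $[0,\infty)$, then
$\Delta v$, $\Delta q$ and $\Delta c$ tend to $0$.
\end{lemma}
\begin{proof}
Let $p_1=\Delta\ln Q$ and $p_2=\Delta\ln c$, so that $\Delta\ln q=p_1-p_2$. We
have $\dot p_1=\Delta(\rho(V-Q)/q)$ and $\dot p_2=\Delta\mu(q)$. The mean value
theorem gives
\begin{align*}
\dot p_1&=\kappa_1(p_2-p_1)-\kappa_3\tilde Qp_1+\kappa_3\Delta V,\\
\dot p_2&=\kappa_2(p_1-p_2).
\end{align*}
Here $\tilde Q(t)$ lies between the two values of $Q$, the $\kappa_i(t)$ are
bounded and nonnegative, and $\kappa_2,\kappa_3$ have positive lower bounds. The
transition matrix $M(t,\tau)$ of the homogeneous part is nonnegative with row
sums at most $1$. Hence $p_1$ and $p_2$ are bounded.

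Suppose $\int_0^\infty\tilde Q<\infty$. Since $p_1$ is bounded, $Q$ is integrable
along both solutions. Being Lipschitz, it tends to $0$, and so does
$c\leq Q/\qmin$.

Suppose $\int_0^\infty\tilde Q=\infty$. For $t\geq j$,
\begin{equation*}
\binom11-M(t,j)\binom11
=\int_j^t(\kappa_3\tilde Q)(\tau)\,M(t,\tau)\binom10\dd\tau.
\end{equation*}
For $1\leq t-\tau\leq2$, both entries of the first column of $M(t,\tau)$ have a
positive lower bound, because the coefficients are bounded and
$\inf\kappa_2>0$. So, for some $\kappa>0$ and all integers $j\geq0$,
\begin{equation*}
\|M(j+2,j)\|_\infty\leq1-\kappa\int_j^{j+1}\tilde Q.
\end{equation*}
These integrals have a divergent sum over even $j$ or over odd $j$. Hence
$M(t,\tau)\to0$ as $t\to\infty$ for each $\tau$. Variation of constants and
dominated convergence give $p_1,p_2\to0$.

In both cases $\Delta Q,\Delta c\to0$. Since $\Delta V$ is integrable and
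Lipschitz, $\Delta v=\Delta V-\Delta Q\to0$. Then $\Delta q\to0$ by \eqref{eq:q}.
\end{proof}

\subsection{Consortium dynamics}

\begin{theorem}\label{thm:entrain}
Assume \eqref{H0}, and \eqref{H1} or \eqref{H2}. Then the consortium forgets its
inoculum. If the control is $T$-periodic, the consortium entrains to it, as
follows.

(i) If $\avg{d}\geq\avg{a}\phi(\Sin)$, the attracting solution is the washout
state $(\Sin,0,0,\qmin,0)$.

(ii) Otherwise there is a unique $T$-periodic solution with $e>0$ and $c=0$. Let
$q_0(t)$ be its quota. This solution is the attracting one if
$\avg{d}\geq\avg{\mu(q_0)}$. If $\avg{d}<\avg{\mu(q_0)}$, the attracting solution
lies in $\Omega_+$.
\end{theorem}
\begin{proof}
By \eqref{eq:zm}, $\Delta m$ decays exponentially. So
$\Delta V=\beta(\Delta m-\gamma\Delta s-\Delta e)$ is integrable by
Lemma~\ref{lem:bac}, and Lemma~\ref{lem:alg} gives $\Delta\xx\to0$. The same
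conclusion holds for two solutions in the face $\{e>0,\,c=0\}$, by \eqref{eq:q}
and $v=V$.

Now let the control be periodic. Then $\Pi$ has at most one fixed point in
$\Omega_+$ and at most one in that face. By \eqref{eq:zm}-\eqref{eq:q}, its only
fixed point with $e=0$ is the washout state. For $\xx$ in $\Omega_+$ or in the
face, comparing the solutions issued from $\xx$ and $\Pi(\xx)$ gives
$\Pi^{j+1}(\xx)-\Pi^j(\xx)\to0$. The limit points of the bounded sequence
$\Pi^j(\xx)$ are thus among these finitely many fixed points, and the sequence
converges. The limit is the same for all $\xx\in\Omega_+$, which proves
entrainment.

A periodic solution with $e>0$ has $s<\Sin$, as shown at the start of the proof
of Lemma~\ref{lem:bac}. It therefore satisfies
$0<\avg{d}=\avg{a\phi(s)}<\avg{a}\phi(\Sin)$, which gives (i). If
$\avg{d}<\avg{a}\phi(\Sin)$, no solution with $e>0$ tends to washout, since
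$\ln e$ would eventually increase by a fixed amount in each period. The fixed
point in the face then exists.

A periodic solution in $\Omega_+$ has the same $(s,e,V)$ as the one in the face,
by Lemma~\ref{lem:bac} and \eqref{eq:VQ}, but it has $v<V$. Hence $q<q_0$ by
\eqref{eq:q}, and $\avg{d}=\avg{\mu(q)}<\avg{\mu(q_0)}$. Conversely, if this
strict inequality holds, no solution with $c>0$ tends to the periodic solution
in the face, by the previous argument applied to $\ln c$.
\end{proof}

Every constant $\alpha$ satisfies \eqref{H1} or \eqref{H2}. The theorem thus
extends the attractivity statements of~\cite[Table~II]{asswad2024}, and it
includes the bifurcation values left aside there.

\section{Realization by bang-bang controls}\label{bang}

We now allow all admissible controls. A control is \textit{bang-bang} if it is
piecewise constant with $(\alpha,d)\in\{0,1\}\times\{0,\dmax\}$. For
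$0<e<\gamma\Sin$, let
\begin{equation*}
\Gamma(e)=\big(0,\ e,\ 0,\ \qmin,\ \beta(\gamma\Sin-e)/\qmin\big).
\end{equation*}
This is the state of a completed batch with bacterial concentration $e$, in which
the rest of the feed has become algae.

\begin{theorem}\label{thm:bang}
Let all parameters, including $\Sin$ and $\dmax$, be arbitrary positive numbers.
Let $\KK\subset\Omega_+$ be compact, let $I\subset(0,\infty)$ be a compact
interval containing the values of $e$ on $\KK$, and let $G:I\to(0,\gamma\Sin)$ be
continuous. For every $\eps>0$ there is a bang-bang control on some interval
$[0,T]$, with $d\not\equiv0$, such that
\begin{equation*}
\big|\xx(T)-\Gamma\big(G(e(0))\big)\big|<\eps
\quad\text{for all }\xx(0)\in\KK.
\end{equation*}
\end{theorem}
\begin{proof}
Write $e_0$ for the initial bacterial concentration. Let $L$ be large and
$\eta=\exp(-2\phimax L)$. Terms $o(1)$ tend to $0$ as $L\to\infty$, uniformly
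over $\KK$.

\textit{Step 1: spreading the inocula.} Let $\hat s$ solve
$\hat s'=-\phi(\hat s)$ with $\hat s(0)=\Sin$. It is positive and strictly
decreasing. Apply four successive arcs.
\begin{enumerate}
\item $(\alpha,d)=(1,\dmax)$ for a time $2\phimax L/\dmax$. At the end
$e=\eta e_0$. Also $s=\Sin+o(1)$, because $z\exp(\dmax t)$ has derivative
between $0$ and $\phimax e_0$.
\item $(\alpha,d)=(1,0)$ for a time $\gamma/\eta$. Here $e$ is constant, and at
the end $s=\hat s(e_0)+o(1)$.
\item $(\alpha,d)=(0,0)$ for a time $L$. Here $e\leq e_0\exp(-\phimax L)$, so $s$
changes by $o(1)$ and $\ln e$ increases by $L(\phi(\hat s(e_0))+o(1))$.
\item The first arc again.
\end{enumerate}
Reset the clock to $0$. We now have $s(0)=\Sin+o(1)$, $m(0)=\gamma\Sin+o(1)$ and
\begin{equation}\label{eq:spread}
\ln e(0)=-L\big(\ell(e_0)+o(1)\big),
\end{equation}
where $\ell=4\phimax-\phi\circ\hat s$ is positive, continuous and strictly
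increasing.

\textit{Step 2: reading the light.} Define $A:\R\to(0,1)$ by
$A(\ell(e_0))=G(e_0)/(\gamma\Sin)$ for $e_0\in I$, extended continuously by
constants. It is uniformly continuous and $\min A>0$. Let $\omega$ solve
$\omega'=\phi(\Sin)A(\omega)$, $\omega(0)=0$, and apply
\begin{equation*}
d=0,\qquad a(t)=A(\omega(t/L)).
\end{equation*}
Then $\phi(\Sin)\int_0^ta=L\omega(t/L)$. Glucose decreases to $0$, and $e$
increases to
\begin{equation}\label{eq:einf}
e_\infty=e(0)+\gamma\int_0^\infty a\,|\dot s|\,\dd t.
\end{equation}
Fix a small $\theta>0$. For $L$ large, let $t_1<t_2$ be the times at which
$s=\Sin-\theta$ and $s=\theta$. We have $e(t_1)\geq\gamma\theta\min A/2$.
Hence $\ln e(t_1)$ and $t_2-t_1$ are bounded independently of $L$. Integrating
$\dot e/e=a\phi(s)$ over $[0,t_1]$ and using \eqref{eq:spread} gives
\begin{equation*}
\ell(e_0)+o(1)=(1+O(\theta))\,\omega(t_1/L).
\end{equation*}
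Consequently $\omega(t/L)=\ell(e_0)+O(\theta)+o(1)$ on all of $[t_1,t_2]$. The
times outside this interval contribute $O(\theta)$ to \eqref{eq:einf}. Letting
$L\to\infty$ and then $\theta\to0$, we obtain
\begin{equation*}
e_\infty=\gamma\Sin A(\ell(e_0))+o(1)=G(e_0)+o(1).
\end{equation*}

\textit{Step 3: completing the batch.} Fix $L$ and let $t\to\infty$ under the
same control. Since $m$ is constant, $V\to V_\infty=\beta(m-e_\infty)$. Both $Q$
and $c$ are nondecreasing and bounded. So $v=V-Q$ converges, and its limit is $0$
because $\dot Q\geq\rho(v)c(0)$. By \eqref{eq:q}, $q\to\qmin$ and
$c\to V_\infty/\qmin$.

These limits are uniform over $\KK$. For $s$ this is Dini's theorem. It follows
for $e$ and $V$ from $0\leq e_\infty-e\leq\gamma s$, so $V_\infty$ is continuous
on $\KK$. Dini's theorem then applies to $Q$ and $c$, and the claim follows for
$v=V-Q$ and $q=Q/c$.

Taking first $L$ and then the final time large gives the required inequality. By
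Remark~\ref{rem:pwm}, it persists when $\alpha$ is replaced on the last arc by a
suitable piecewise constant control with values in $\{0,1\}$.
\end{proof}

\begin{corollary}\label{cor:bang}
For all parameter values, every continuous $F:[0,1]\to[0,1]$ is realized within
every $\eps>0$ by a periodic bang-bang control with $\avg{d}>0$.
\end{corollary}
\begin{proof}
By approximation we may assume that $F$ takes values in $(0,1)$. Take a
nondegenerate compact interval $I\subset(0,\gamma\Sin)$, the increasing affine
bijection $y:I\to[0,1]$, and $G=y^{-1}\circ F\circ y$. Choose $0<c_-<c_+$ so that
the last coordinate of $\Gamma(I)$ lies in $(c_-,c_+)$. Define $\KK$ by $e\in I$
and $(s,v,q,c)\in\CC$, with
\begin{equation*}
\CC=[0,\Sin]\times[0,k_v]\times[\qmin,\qmax]\times[c_-,c_+].
\end{equation*}
The compact set $\Gamma(G(I))$ lies in the interior of $\KK$ relative to
$\Omega$. The control of Theorem~\ref{thm:bang}, taken with a small enough
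tolerance and repeated periodically, thus satisfies \eqref{eq:realize}.
\end{proof}

Since $I$ is arbitrary, the prescribed dynamics can span almost the whole range
$(0,\gamma\Sin)$. Through $\Gamma$, they appear equally in the algal
concentration at the end of each period.

\section{Realization at constant dilution rate}\label{light}

We now fix two light levels $0\leq\alpha_-<\alpha_+\leq1$ and a constant dilution
rate such that
\begin{equation}\label{eq:window}
(1-\alpha_+)\phimax<d<\tfrac12(1-\alpha_-)\phimax.
\end{equation}
Such a $d$ exists exactly when $1-\alpha_->2(1-\alpha_+)$. The idea is to
implement a scaled-down copy of $F$, and then to amplify it by repeating a map of
slope less than $-1$.

\subsection{The rich-feed limit}

In this section, time is measured in units of $1/d$. Set
\begin{equation*}
\sigma=\frac{s}{\Sin},\quad E=\frac{\phimax e}{\gamma d\Sin},\quad
g=\frac{a\phimax}{d},\quad f=\frac{\sigma}{k_s/\Sin+\sigma}.
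\end{equation*}
The bacterial subsystem becomes
\begin{equation}\label{eq:scaled}
\dot\sigma=1-\sigma-fE,\qquad \dot E=(gf-1)E.
\end{equation}
As $\alpha$ ranges over $[\alpha_-,\alpha_+]$, the control $g$ ranges over an
interval $[g_-,g_+]$. Condition \eqref{eq:window} says that $g_-<1$ and $g_+>2$.

A \textit{limit solution} is a Lipschitz pair $(\sigma,E)$, with values in
$[0,1]\times(0,\infty)$, that solves \eqref{eq:scaled} for some measurable
$f(t)\in[0,1]$ equal to $1$ almost everywhere on $\{\sigma>0\}$.

\begin{lemma}\label{lem:limit}
Fix a control $g$ on $[0,T]$.

(i) Any sequence of solutions with $\Sin\to\infty$, starting in a compact subset
of $[0,1]\times(0,\infty)$, has a subsequence that converges uniformly to a limit
solution, with $f$ converging weakly-$*$.

(ii) A limit solution has $f=1$ at almost all times at which $\sigma>0$ or $E<1$.

(iii) If a limit solution has $\sigma(t_0)=0$ and $E\geq1$ on $[t_0,t_1]$, then
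$\sigma=0$ and $\dot E=g-E$ on $[t_0,t_1]$.
\end{lemma}
\begin{proof}
In (i), the solutions are uniformly Lipschitz and $E$ stays between positive
constants. Apply the Arzel\`a-Ascoli theorem and weak-$*$ compactness, and note
that $f\to1$ pointwise wherever the limit of $\sigma$ is positive. Next, almost
everywhere on $\{\sigma=0\}$ we have $\dot\sigma=0$, hence $fE=1$ and $E\geq1$.
This gives (ii). In (iii), $\dot\sigma<0$ almost everywhere on $\{\sigma>0\}$, so
$\sigma$ stays at $0$ and $fE=1$.
\end{proof}

\subsection{Implementing a map of bounded slope}

Choose $g_*\in(1,2)$ so close to $1$ that
\begin{equation*}
r=\lambda(g_+-g_*)>1,\quad\text{where }\lambda=\frac{1-g_-}{g_*-g_-}.
\end{equation*}
This is possible because $r\to g_+-1>1$ as $g_*\to1$. For small $\eta>0$ we use
the coordinate $y=\eta^{-1}\ln(2E)$.

\begin{lemma}\label{lem:gate}
Let $G:[y_-,y_+]\to\R$ be continuous and piecewise affine, with slopes in
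$[-r,1-g_-]$. For every small $\eta>0$ there is a piecewise constant control
$g:[0,T]\to[g_-,g_+]$, equal to $g_-$ on $[0,1]$, such that
\begin{equation*}
y(T)=G(y(0))+O(\eta)
\end{equation*}
uniformly over all limit solutions with $y(0)\in[y_-,y_+]$.
\end{lemma}
\begin{proof}
Write $y_0$ for the initial value of $y$. Set $U=y_+-y_-+2$ and
$u=y_++1-y_0\in[1,U-1]$. For small $\eta$, the initial value of $E$ is less
than~$1$.

\textit{Step 1: approaching exhaustion.} Apply $g_-$ for a time $t_1$ and then
$g_*$ for a time $t_2$, where $t_1,t_2\geq1$ are large and
\begin{equation*}
(g_*-1)t_2-(1-g_-)t_1=\ln(2g_*)-\eta(y_++1).
\end{equation*}
Consider first the solution of \eqref{eq:scaled} with $f\equiv1$. It ends at
$E=g_*\exp(-\eta u)$. Since $\ln g_*<g_*-1$, it has $E<1$ before the last unit of
time. On the second arc, $E-g_*(1-\sigma)$ decays like $\exp(-t)$ from a value of
modulus at most $2$. For $t_2$ large, its modulus is thus at most $\eta^2$ during
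the last unit of time, and there $1-\sigma\leq\exp(-\eta)+\eta^2<1$.

This solution therefore stays in the open set $\{\sigma>0\}\cup\{E<1\}$. By
Lemma~\ref{lem:limit}(ii), every limit solution with the same initial state
coincides with it. It ends at
\begin{equation}\label{eq:prep}
E=g_*(1-\eta u)+O(\eta^2),\qquad\sigma=\eta u+O(\eta^2).
\end{equation}

\textit{Step 2: reading the light.} Define a piecewise constant function $\hat g$
on $[0,U]$ by
\begin{equation*}
\hat g(y_++1-y)=g_*-G'(y)/\lambda,\qquad y\in[y_-,y_+],
\end{equation*}
and by $\hat g=g_*$ elsewhere. The slope condition says precisely that
$g_-\leq\hat g\leq g_+$. Reset the clock, and apply
$g(t)=\hat g((g_*-1)t/\eta)$ until $t_3=\eta U/(g_*-1)$.

On this arc $E=g_*+O(\eta)>1$, and $\dot\sigma=-(g_*-1)+O(\eta)$ as long as
$\sigma>0$. So $\sigma$ reaches $0$ at a time $\eta u/(g_*-1)+O(\eta^2)<t_3$, and
it stays there by Lemma~\ref{lem:limit}(iii). Eliminating $fE$ from
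\eqref{eq:scaled} gives
\begin{equation*}
\dot E=g(1-\sigma-\dot\sigma)-E=g-g_*-g\dot\sigma+O(\eta).
\end{equation*}
The integral of $g-g_*$ over the arc is $\eta$ times a constant. That of
$-g\dot\sigma$ is $\eta\int_0^u\hat g+O(\eta^2)$. Since
$\int_0^u(\hat g-g_*)=(G(y_0)-G(y_+))/\lambda$, we obtain from \eqref{eq:prep}
\begin{equation*}
E(t_3)=g_*+\eta\,(G(y_0)+C)/\lambda+O(\eta^2),
\end{equation*}
with $C$ independent of $\eta$ and of the solution.

\textit{Step 3: release.} Reset the clock again and apply $g_-$, so that $E$
decreases strictly. By Lemma~\ref{lem:limit}(iii), $\dot E=g_--E$ until $E=1$.
This happens at time
\begin{equation*}
\tau=\ln\frac{E(t_3)-g_-}{1-g_-}
=\ln\frac1\lambda+\eta\,\frac{G(y_0)+C}{1-g_-}+O(\eta^2).
\end{equation*}
Afterwards $\ln E=-(1-g_-)(t-\tau)$ by Lemma~\ref{lem:limit}(ii). Stop at
\begin{equation*}
t_4=\ln\frac1\lambda+\frac{\ln2+\eta C}{1-g_-},
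\end{equation*}
which exceeds $\tau$ for small $\eta$. At that time
$\ln(2E)=\eta G(y_0)+O(\eta^2)$, as required.
\end{proof}

\subsection{Realization by light alone}

\begin{theorem}\label{thm:light}
Fix the biological parameters, and let $\alpha_\pm$ and the constant $d$ satisfy
\eqref{eq:window}. For every continuous $F:[0,1]\to[0,1]$ and every $\eps>0$
there is $S>0$ with the following property. For each $\Sin\geq S$, some periodic,
piecewise constant $\alpha$ with values in $\{\alpha_-,\alpha_+\}$ realizes $F$
within $\eps$ in the bacterial subsystem. If moreover $d<\psimax$, it does so in
the full consortium.
\end{theorem}
\begin{proof}
We may assume that $F$ is piecewise affine with values in $(0,1)$, and that
$\eps$ is less than the distance from $F([0,1])$ to $\{0,1\}$.

\textit{Bacteria.} Choose $j$ such that the slopes of $(-r)^{-j}F$ have modulus
at most $1-g_-$. Apply Lemma~\ref{lem:gate} to this map on $[0,1]$, and then $j$
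times to $y\mapsto-ry$ on $[-2,2]$, always with the same $\eta$. Let $T$ be the
total duration. For small $\eta$ and $y(0)\in[0,1]$, the values of $y$ between
stages lie in $[-2,2]$, and limit solutions satisfy $y(T)=F(y(0))+O(\eta)$. Fix
$\eta$ so that this error is at most $\eps/2$. By Lemma~\ref{lem:limit}(i), for
all large $\Sin$,
\begin{equation}\label{eq:close}
|y(T)-F(y(0))|<\eps
\end{equation}
whenever $y(0),\sigma(0)\in[0,1]$. Then $y(T)\in[0,1]$, and $\sigma$ always stays
in $[0,1]$. This is realization in the bacterial subsystem.

\textit{Algae.} By \eqref{eq:VQ}, $V(T)=\exp(-T)V(0)+\Sin W$, where
\begin{equation*}
W=\beta\gamma\int_0^T\exp(t-T)\,\alpha fE\,\dd t.
\end{equation*}
On $[0,1]$ we have $\alpha=\alpha_+>0$, and limit solutions have $f=1$ and
$E\geq\exp(-1)/2$ there. Lemma~\ref{lem:limit}(i) thus gives constants $W_0,W_1$
such that, for all large $\Sin$ and the same initial states,
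\begin{equation}\label{eq:W}
0<W_0<W<W_1.
\end{equation}
Put $V_0=\Sin W_0$ and $V_1=\Sin W_1/(1-\exp(-T))$. If $V(0)\in[V_0,V_1]$, then
$V(T)\in[V_0,V_1]$, and $V\geq\exp(-T)V_0$ on $[0,T]$.

If $d<\psimax$, the numbers $q^*=\mu^{-1}(d)$ and $v^*=\rho^{-1}(dq^*)$ are well
defined and independent of $\Sin$. Take $\Sin$ so large that
$\exp(-T)V_0\geq2v^*$. The quadrant $\{Q\geq v^*,\ c\geq v^*/q^*\}$ is then
forward invariant on $[0,T]$. Indeed, on its side $Q=v^*$ we have
$\rho(V-Q)c\geq\rho(v^*)v^*/q^*=dQ$, so $\dot Q\geq0$. On its side $c=v^*/q^*$ we
have $q\geq q^*$, so $\dot c\geq0$. Hence \eqref{eq:realize} holds with
$\ww=(s,V,Q,c)$ and the polytope $\CC$ defined by
\begin{gather*}
0\leq s\leq\Sin,\qquad V_0\leq V\leq V_1,\\
v^*\leq Q\leq V,\qquad v^*/q^*\leq c\leq Q/\qmin.
\end{gather*}

\textit{Two light levels.} Both conclusions rest only on the strict inequalities
\eqref{eq:close} and \eqref{eq:W}, over a compact set of initial states. For each
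fixed $\Sin$, Remark~\ref{rem:pwm} preserves them with a piecewise constant
$\alpha$ taking only the values $\alpha_-$ and $\alpha_+$.
\end{proof}

\section{Sharp thresholds and case study}\label{results}

\subsection{Optimality of the two factors}

\begin{corollary}\label{cor:sharp}
Fix the biological parameters and $0\leq\alpha_-<\alpha_+\leq1$.

(i) The consortium entrains to every periodic control with
$\alpha(t)\in[\alpha_-,\alpha_+]$ and $\avg{d}>0$, for all $\Sin$ and $\dmax$,
if and only if $1-\alpha_-\leq2(1-\alpha_+)$.

(ii) At a given constant $d>0$, it entrains to every periodic $\alpha$ with values
in $[\alpha_-,1]$, for all $\Sin$, if and only if $(1-\alpha_-)\phimax\leq2d$.
\end{corollary}
\begin{proof}
Sufficiency is Theorem~\ref{thm:entrain}. If the inequality in (i) fails, some
constant $d$ satisfies \eqref{eq:window}. If the one in (ii) fails, the given $d$
satisfies \eqref{eq:window} with $\alpha_+=1$. In both cases, for large $\Sin$,
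Theorem~\ref{thm:light} and Proposition~\ref{prop:dyn}(i) provide a periodic light
for which the bacterial period map has two disjoint compact forward invariant
sets in $\{e>0\}$. This excludes entrainment.
\end{proof}

\subsection{The \textit{E.~coli}--\textit{Chlorella} consortium}

The parameters of~\cite{asswad2024} give $\phimax=6.48$ and
$\psimax\approx0.925$ per day. The static optimum reported there, for
$\Sin=0.5$~g/L, is $\bar\alpha\approx0.8251$ and $\bar d\approx0.4409$ per day.

By \eqref{H1}, any modulation within the band $0.77\leq\alpha\leq0.88$ around
$\bar\alpha$ makes the consortium forget its inoculum, for every feed and every
persistent dilution. By \eqref{H2}, so does any modulation with
$\alpha\geq0.864$ at $d=\bar d$.

The situation is different for on/off light, $\alpha\in\{0,1\}$. At constant
dilution, entrainment is guaranteed for all feeds only if $d\geq3.24$ per day, a
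rate at which the algae wash out. Every rate $0<d<\psimax$, including $\bar d$,
satisfies \eqref{eq:window}. Chaotic coexistence is therefore possible at each of
these rates when the feed is rich enough. If dilution is switched as well,
Corollary~\ref{cor:bang} gives chaotic coexistence already at $\Sin=0.5$~g/L.

\section{Conclusions}\label{conclusion}

We gave two explicit bounds on the controls under which a persistently diluted
algal-bacterial consortium forgets its inoculum, and we proved that they are
optimal among bounds valid for all feeds. With unrestricted bang-bang controls,
the period map can approximate any continuous interval map, although every
constant control with $d>0$ leads to a single equilibrium. The stability analysis
at steady state thus gives no guarantee for cyclic operation, and a protocol
outside our bounds calls for its own stability check or for feedback.

The protocols we construct are long and pass through low bacterial densities. We
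do not claim that their chaotic sets are attracting, nor that the optimal control
computed in~\cite{asswad2024} is unstable. It remains open whether an optimal
cycle can fail to entrain, and what the exact thresholds are at a fixed feed.

\end{document}
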